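\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\H{{\cal H}}
\def\X{{\cal X}}
\def\F{{\cal F}}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\1{\mathbf 1}
\def\Cd{C_{\rm det}}
\def\done{\hfill$\blacksquare$}

\begin{document}
\title{The Capacity of Generalized Binary Search with Lies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nowak showed that generalized binary search identifies one of $N$ hypotheses with $\lceil\log N/\log(1/\lambda)\rceil$ queries, where $\lambda$ is computed from a neighborliness parameter and a coherence parameter. This paper determines exactly what these two parameters guarantee when an adversary may falsify a fraction $\tau$ of the responses. The optimal number of bits per query depends on them only through $\lambda$. It equals $1-H_2(\tau)$ up to a critical point, and then follows the tangent line that reaches zero at $\tau=1-\lambda$. The case $\lambda=2/3$ is the Berlekamp--Zigangirov curve. Two explicit examples give the lower bound on the number of queries, and a new randomized algorithm matches it. When $\lambda$ is determined by the coherence, the optimal deterministic rate is shown to be the strictly smaller quantity $D(\tau\|1-\lambda)$. In that range no deterministic algorithm can improve Nowak's constant, even without lies.
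\end{abstract}

\section{Introduction}

This paper concerns the following search problem. A set $\H$ of $N$ distinct hypotheses $h:\X\to\{-1,1\}$ is known, and one of them, $h^*$, is the target. An algorithm chooses queries $x\in\X$ one at a time and asks for $h^*(x)$. Queries that no hypothesis distinguishes are interchangeable, so $\X$ may be taken to be finite. {\em Generalized binary search} (GBS) always picks the query that divides the surviving hypotheses most evenly.

Nowak \cite{nowak} analyzed GBS in terms of two geometric quantities. Two queries are {\em $k$-neighbors} if the hypotheses that distinguish them lie in the union of $k$ pairs $\{h,-h\}$. The pair $(\X,\H)$ is {\em $k$-neighborly} if this relation makes $\X$ a connected graph. Its {\em coherence} is
$$c^*:=\min_P\max_{h\in\H}\Big|\sum_x h(x)P(x)\Big| ,$$
where $P$ ranges over distributions on $\X$. For $k\ge1$ and $0\le c<1$, let $\F(k,c)$ be the family of $k$-neighborly pairs with $c^*\le c$. By Theorem~1 of \cite{nowak}, GBS needs at most $\lceil\log N/\log(1/\lambda)\rceil$ queries on this family, where
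$$\lambda:=\max\Big\{\frac{1+c}{2},\ \frac{k+1}{k+2}\Big\}.$$

Nowak cautions that this constant may not be the best one. He also raises the problem of adversarial errors, for which he proposes repeating each query. Outvoting $e$ lies takes $2e+1$ repetitions, so that method tolerates only a fraction $O(1/\log N)$ of false responses. Both matters are captured by the following definition.

\begin{definition}
The target is fixed, and then a randomized algorithm makes at most $n$ queries. An adversary, who knows the target and all random choices made so far, gives at most $\tau n$ false responses. A rate $R\ge0$ is {\em achievable} if the error probability can be made to vanish as $n\to\infty$, uniformly over all pairs in $\F(k,c)$ with $N\le2^{Rn}$, all targets and all adversaries. The {\em capacity} $C(\tau)$ is the supremum of the achievable rates. The capacity for deterministic algorithms, which must then be error-free, is $\Cd(\tau)$.
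\end{definition}

The main result is a formula for the capacity. Put
$$p:=\frac{1-c}{2},\qquad \sigma:=1-\lambda=\min\Big\{p,\frac1{k+2}\Big\}.$$
Let $\theta_\sigma$ be the root of $2\theta^\sigma=1+\theta$ in $(0,1)$, and let $\tau_\sigma:=\theta_\sigma/(1+\theta_\sigma)$. Then, for all $k$ and $c$,
\begin{equation}\label{main}
C(\tau)=\begin{cases}
1-H_2(\tau), & 0\le\tau\le\tau_\sigma,\\
(\sigma-\tau)\log(1/\theta_\sigma), & \tau_\sigma\le\tau\le\sigma,\\
0, & \tau\ge\sigma.
\end{cases}
\end{equation}
Thus $\lambda$, which arose in \cite{nowak} from balancing two estimates, determines the entire tradeoff between queries and lies. Section~\ref{lower} shows that no algorithm exceeds (\ref{main}), and Section~\ref{upper} gives an algorithm that attains it. Section~\ref{det} shows that $\Cd(\tau)=D(\tau\|\sigma)<C(\tau)$ for $\tau<\sigma$ when $c\ge k/(k+2)$, and that $\Cd(0)=\log\frac2{1+c}$ for every $k$ and $c$.

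\subsection{Notation}

We write $\log$ for the binary logarithm, $H_2$ for the binary entropy, and $D(\cdot\|\cdot)$ for the binary divergence in bits. Asymptotic notation refers to $n\to\infty$ and is uniform over the pair $(\X,\H)$. A response $y$ to $x$ {\em contradicts} $h$ if $h(x)\ne y$. Between two $k$-neighbors at most $2k$ hypotheses change value, and at most $k$ change from $-1$ to $+1$.

For $0<\theta<1$ put
$$\Lambda:=\ln(1/\theta),\qquad\omega:=\frac{1+\theta}2,\qquad\psi(u):=\ln\cosh(u/2).$$
The function $\psi$ is even, nonnegative, strictly convex and $\frac12$-Lipschitz, and $\ln\omega=\psi(\Lambda)-\Lambda/2$. The ratio $\psi(\Lambda)/\Lambda$ increases strictly from $0$ to $\frac12$. Hence $\theta_\sigma$ is well defined, and
\begin{equation}\label{equiv}
\theta\le\theta_\sigma\iff\theta^\sigma\le\omega\iff\psi(\Lambda)\ge(\tfrac12-\sigma)\Lambda .
\end{equation}
Finally, let
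$$E(\theta,\tau):=\log(1/\omega)-\tau\log(1/\theta).$$
As a function of $\tau$, this is the tangent to $1-H_2$ at $\theta/(1+\theta)$. The middle line of (\ref{main}) is $E(\theta_\sigma,\tau)$. It is positive at $\tau_\sigma$, so $\tau_\sigma<\sigma$.

\section{Lower Bounds on the Number of Queries}\label{lower}

Each term of $\lambda$ corresponds to a way of stalling the algorithm. In the first example below, each lie wastes $k+2$ queries at the end of the search. In the second, each lie wastes about $1/p$ queries at the beginning.

\subsection{Two Examples}

\begin{example}\label{blocks}
The hypotheses are the pairs $(j,i)$ with $1\le j\le J$ and $1\le i\le k+2$. Those with the same $j$ form a {\em block}. A query is a pair $(j,S)$, where $S$ is empty, a singleton, $\{1,\dots,k+1\}$, or $\{1,\dots,k+2\}$. The hypothesis $(j',i)$ takes the value $+1$ on $(j,S)$ exactly when $j'<j$, or $j'=j$ and $i\in S$.

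The hypotheses are distinct. The sets $\emptyset$, $\{1\}$, $\{1,\dots,k+1\}$, $\{1,\dots,k+2\}$ give a path of $k$-neighbors through each block, and every singleton is adjacent to $\emptyset$. So the pair is $k$-neighborly. One query is $-1$ on all hypotheses and another is $+1$ on all, so $c^*=0$. A query is nonconstant on at most one block, and there it separates one member from the other $k+1$.
\end{example}

\begin{example}\label{chains}
Let $S_1,\dots,S_N\subset\{1,\dots,q\}$ satisfy $pq\le|S_i|\le q/2$. A query is a pair $(l,t)$ with $1\le l\le q$ and $0\le t\le N$. Put $h_i(l,t)=+1$ exactly when $l\in S_i$ and $i\le t$.

If $i<i'$ and $l\in S_i$, the query $(l,i)$ separates $h_i$ from $h_{i'}$. Lowering $t$ by one changes at most one hypothesis, and all hypotheses are $-1$ when $t=0$. So the pair is $1$-neighborly. The uniform distribution on the queries $(l,N)$ shows that $c^*\le1-2p=c$. Hence the pair belongs to $\F(k,c)$ for every $k$.
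\end{example}

\subsection{The Converse}

When it is not stalling, the adversary lies at random. The effect is measured by a form of Berlekamp's volume bound \cite{berlekamp}.

\begin{lemma}\label{volume}
A deterministic procedure adaptively asks $m$ binary questions about a uniformly random element of a set $\Omega$. The responses are inverted on an independent, uniformly random set of $e$ positions. The procedure then lists at most $m$ elements. The list contains the unknown element with probability at most $m2^m/\big(|\Omega|\binom me\big)$.
\end{lemma}

{\em Proof:} The element and the response sequence determine the inverted positions. Each such pair therefore has probability at most $1/\big(|\Omega|\binom me\big)$, and at most $m2^m$ pairs are successful. \done

\begin{theorem}\label{converse}
Suppose $R$ exceeds the right side of (\ref{main}). Then there is $\delta>0$ such that, for all large $n$, some pair in $\F(k,c)$ with $N\le2^{Rn}$ forces every algorithm to err with probability at least $\delta$.
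\end{theorem}

{\em Proof:} First choose $\gamma\in(0,1]$ and $\rho$ with $R>\gamma(1-H_2(\rho))$, as follows. If $\tau\le\tau_\sigma$, take $\gamma=1$ and $\rho=\tau$. Otherwise take $\rho=\tau_\sigma$, and take $\gamma<1$ slightly larger than $\max\{0,(\sigma-\tau)/(\sigma-\tau_\sigma)\}$. In this second case
\begin{equation}\label{slack}
\gamma\rho+(1-\gamma)\sigma<\tau .
\end{equation}
Put $m=\lceil\gamma n\rceil$ and $e=\lfloor\gamma\rho n\rfloor$. Since $2^m/\binom me=2^{n\gamma(1-H_2(\rho))+o(n)}$, the bound of Lemma~\ref{volume} is $o(1)$ whenever $|\Omega|$ is at least a constant multiple of $2^{Rn}$.

Let the target be uniform on $\H$. We condition on the algorithm's random choices, and assume without loss of generality that it makes exactly $n$ queries. The adversaries below abandon their strategy, and answer truthfully, if following it would exceed their budget.

{\em Case 1: $\gamma=1$ or $\sigma=1/(k+2)$.} Use Example~\ref{blocks} with $J=\lfloor2^{Rn}/(k+2)\rfloor$. To each of the first $m$ queries, the adversary reports the majority value in the target's block, inverted on a random set of $e$ positions. Apply Lemma~\ref{volume} with $\Omega$ the set of blocks, listing those on which one of these queries is nonconstant. With probability $1-o(1)$ the target's block is not listed. Each of its members has then been contradicted exactly $e$ times.

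Let $e'=\lfloor\tau n\rfloor-e$. For large $n$ we have $n-m\le(k+2)e'$, trivially if $\gamma=1$ and by (\ref{slack}) otherwise. During the last $n-m$ queries, call a member of the block {\em alive} while it has been contradicted at most $e'$ further times. While three or more are alive, the adversary reports the majority value in the block. When exactly two are alive, it reports their common value if they agree, and otherwise contradicts one with the fewest contradictions.

Each response contradicts at most one living member. Leaving fewer than two alive would therefore take at least $k(e'+1)+2e'+1>n-m$ responses. So two members are alive at the end. The strategy depends on the target only through its block, and it stays within budget for both of these members. The algorithm is wrong for one of them, so its error probability is at least $(1-o(1))/(k+2)$.

{\em Case 2: $\gamma<1$ and $\sigma=p$.} Here $p\le1/3$. By (\ref{slack}), fix $p'>p$ with $\gamma\rho+(1-\gamma)p'<\tau$. Fix $q$ so large that $\bar p:=\lceil pq\rceil/q<\min\{p',1/2\}$. Use Example~\ref{chains} with $N=q\lfloor2^{Rn}/q\rfloor$, and let $S_i$ be the cyclic interval of length $\lceil pq\rceil$ that starts at $i$ modulo $q$. Every query is $+1$ on at most $\bar pN$ hypotheses.

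The adversary answers $-1$ to the first $n-m$ queries. Let $\Omega$ be the set of hypotheses that these responses contradict at most $p'(n-m)$ times. This set does not depend on the target, and Markov's inequality gives $|\Omega|\ge(1-\bar p/p')N$. In the last $m$ queries the adversary lies on a random set of $e$ positions. For a target in $\Omega$ the total is at most $\tau n$ lies. Conditionally on $h^*\in\Omega$, Lemma~\ref{volume} bounds the success probability by $o(1)$. The error probability is therefore at least $1-\bar p/p'-o(1)$. \done

\section{Attaining the Bound}\label{upper}

Give each hypothesis the weight $\theta^{L}$, where $L$ counts its contradictions. A query that exactly bisects the weight multiplies the total by $\omega$, and doing so at every step corresponds to the rate $E(\theta,\tau)$. The obstacle is that hypotheses are indivisible. A heavy one can block an exact bisection, and a constant loss on a constant fraction of the steps would lower the rate.

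The algorithm avoids this loss in three ways. It treats a hypothesis as divisible for the first $o(n)$ queries at which it is in the way. After that it tracks the hypothesis separately, using a potential that is nearly linear in the logarithms of the weights. When such tracked hypotheses block a bisection, it applies a random reweighting that is unbiased for every fixed target.

\subsection{Groups and the Potential}

Fix $0<\theta\le\theta_\sigma$ and set
$$M=\lceil n^{1/4}\rceil,\qquad\Gamma=n^{1/2},\qquad B=n^{3/4},\qquad\varepsilon=n^{-1/10},$$
with $n$ large enough that $\varepsilon<\sigma$. Draw {\em reference queries} $z_1,\dots,z_M$ independently from a distribution attaining $c^*$. Discard every hypothesis that takes one of the two values on fewer than $(p-\varepsilon)M$ of them. This step uses no responses. By Hoeffding's inequality, the target is discarded with probability at most $2\exp(-2M\varepsilon^2)=o(1)$. From now on $\H$ denotes the remaining hypotheses, and we may assume there are at least two.

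Partition $\H$ into {\em groups} according to the values on the reference queries. The partition will later be refined by splitting single hypotheses off their groups. A hypothesis is {\em isolated} if it forms a group by itself. Each $h$ has a real {\em charge} $L(h)$, initially zero, and a weight $w(h)=\theta^{L(h)}$. The weight of a group is $W(G)=\sum_{h\in G}w(h)$.

For a distribution $\mu$ on the groups, define
$$\Phi(\mu):=\sum_G\mu(G)\ln W(G)+\Gamma\sum_G\mu(G)\ln\frac1{\mu(G)} .$$
If $g$ is isolated, let $K_g$ be the set of distributions with $\mu(\{g\})\le\sigma$. Otherwise let $K_g$ contain all distributions. The potential is
$$\Psi:=\min_{g\in\H}\ \max_{\mu\in K_g}\Phi(\mu).$$
Below, $g$ is a minimizer and $\mu$ is the corresponding maximizer.

\begin{lemma}\label{potential}
The potential has the following properties.
\begin{enumerate}
\item[(a)] Initially $\Psi\le\ln N+\Gamma M\ln2$.
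\item[(b)] At most one hypothesis has $\ln w(h)>\Psi$.
\item[(c)] Splitting a hypothesis off its group increases $\Psi$ by at most $\Gamma\ln2$.
\item[(d)] If each $\ln W(G)$ changes by $\Delta(G)$, where $|\Delta(G)|\le b$, then $\Psi$ increases by at most $\sum_G\mu(G)\Delta(G)+b^2/(2\Gamma)$.
\item[(e)] Either every isolated hypothesis has $\mu$-mass at most $\sigma$, or two isolated hypotheses have mass at least $\sigma$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\subsection{Query Selection}

The algorithm, summarized in Fig.~\ref{alg}, works in rounds. At the start of a round it computes $\mu$. Extend $\mu$ to hypotheses by $\mu(h)=\mu(G)w(h)/W(G)$ for $h\in G$, and put $f(x)=\mu\{h:h(x)=+1\}$. The {\em drift} of the round is $\sum_G\mu(G)\Delta(G)$, where $\Delta(G)$ is the change in $\ln W(G)$ during the round. We show that a round of $t$ queries always satisfies
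\begin{equation}\label{drift}
\text{drift}\ \le\ t\,(\ln\omega+\varepsilon\Lambda+\Lambda/M).
\end{equation}
Hypotheses receive {\em marks} to record the queries at which they may have been charged incorrectly.

\begin{figure}[t]
\fbox{\parbox{5.6in}{\underline{\bf Grouped GBS}\\
initialize: draw the reference queries, discard, and form the groups.\\
while at least $M$ of the $n$ queries remain\\
1) Compute $\mu$.\\
2) Play a round of the first applicable type among I, II and III.\\
3) Split off every non-isolated hypothesis that has at least $B$ marks.\\
output: a hypothesis of largest weight.}}
\caption{An algorithm that attains the capacity.}\label{alg}
\end{figure}

{\em Type I.} Suppose there is a query such that, for each $y\in\{-1,1\}$, the groups on which it is identically $y$ have total mass at least $\sigma-\varepsilon$. Ask it, and charge $1$ to every contradicted hypothesis. By (\ref{equiv}), the drift is at most $-(\sigma-\varepsilon)\Lambda\le\ln\omega+\varepsilon\Lambda$.

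Now suppose there is no such query. Any two hypotheses are separated by some query, so Lemma~\ref{potential}(e) shows that every isolated hypothesis has mass at most $\sigma$. The reference queries are constant on every group, so each $f(z_i)$ is below $\sigma-\varepsilon$ or above $1-\sigma+\varepsilon$. By the discarding rule, the average of the $f(z_i)$ lies in $[p-\varepsilon,1-p+\varepsilon]$. Since $p\ge\sigma$, both possibilities occur. On a path between two such reference queries there are $k$-neighbors $x,x'$ with
$$f(x)<1/2\le f(x').$$
Let $T$ be the set of non-isolated hypotheses that distinguish $x$ from $x'$. Define a fictitious query $\tilde x$ by $h(\tilde x)=h(x')$ for $h\in T$, and $h(\tilde x)=h(x)$ otherwise.

{\em Type II.} Suppose $f(\tilde x)\ge1/2$. Choose $s\in[0,1]$ with $(1-s)f(x)+sf(\tilde x)=1/2$. Ask $x$, mark the members of $T$, and on response $y$ charge each $h$ the amount
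$$\ell(h)=(1-s)\1\{h(x)\ne y\}+s\1\{h(\tilde x)\ne y\}.$$
For either response, $\sum_h\mu(h)\ell(h)=1/2$. Also $\theta^\ell\le1-(1-\theta)\ell$ on $[0,1]$. By Jensen's inequality, the drift is at most $\ln\sum_h\mu(h)\theta^{\ell(h)}\le\ln\omega$.

{\em Type III.} Suppose $f(\tilde x)<1/2$. Let $U$ be the set of hypotheses equal to $+1$ on both $\tilde x$ and $x'$, and $V$ the set equal to $-1$ on both. All other hypotheses are isolated. Let $I^+$ consist of those that change from $-1$ at $\tilde x$ to $+1$ at $x'$, and $I^-$ of those that change the other way. Put
$$d=\mu(I^-),\qquad a=\mu(I^+)-d,\qquad m_U=\mu(U)+d,\qquad m_V=\mu(V)+d.$$
Then $m_U=f(\tilde x)$, $m_V=1-f(x')$ and $|I^+|\le k$. Consequently
\begin{equation}\label{masses}
m_U,m_V\in[0,\tfrac12],\qquad m_U+m_V=1-a,\qquad0<a\le k\sigma\le1-2\sigma .
\end{equation}

The round begins by drawing a random number $\xi$, charging $\xi$ to the members of $U$, and charging $-\xi$ to the members of $V$. It continues with $t$ queries, each of which is $x'$ or $\tilde x$. A query $x'$ is charged as in Type~I. To query $\tilde x$, the algorithm asks $x$, and on response $y$ charges $\1\{h(\tilde x)\ne y\}$ to each $h$. The members of $T$ are marked at every query of the round.

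In effect, each query {\em attaches} $I^+$ to a side of the algorithm's choice: to $U$ under $x'$, and to $V$ under $\tilde x$. The response is either a {\em hit}, which charges $I^+$ and that side, or a {\em miss}, which charges $I^-$ and the other side.

Suppose there are $j$ hits, and that $U$ and $V$ are charged on $t_U$ and $t_V=t-t_U$ queries. The hypotheses in $I^+\cup I^-$ contribute
$$-\Lambda\big((a+d)j+d(t-j)\big)=-aj\Lambda+d\ln\theta^{t_U+\xi}+d\ln\theta^{t_V-\xi}$$
to the drift. Apply Jensen's inequality to the last two terms together with the terms of the groups inside $U\cup V$. Their total mass is $1-a$, so the drift is at most
\begin{equation}\label{S}
Y:=-aj\Lambda+(1-a)\ln\frac{m_U\theta^{t_U+\xi}+m_V\theta^{t_V-\xi}}{1-a}.
\end{equation}
The next lemma, also proved in the Appendix, supplies the choices left open and establishes (\ref{drift}) for Type~III.

\begin{lemma}\label{edge}
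Assume (\ref{masses}) and $\theta\le\theta_\sigma$. There is a rule that draws $\xi$ with $\E\xi=0$ and $|\xi|\le1$, chooses the attachments, and stops after $t\in\{1,\dots,M\}$ queries, such that $Y\le t(\ln\omega+\Lambda/M)$ for every value of $\xi$ it draws and all responses.
\end{lemma}

\subsection{Query Complexity}

\begin{theorem}\label{achieve}
If $0<\theta\le\theta_\sigma$, Grouped GBS achieves every rate $R<E(\theta,\tau)$. Consequently (\ref{main}) holds.
\end{theorem}

{\em Proof:} The algorithm makes between $n-M$ and $n$ queries. Each query marks at most $2k$ hypotheses, so there are at most $2kn/B$ splits. In a round of $t\le M$ queries, every charge changes by at most $2t$, and so $|\Delta(G)|\le2t\Lambda$. By Lemma~\ref{potential} and (\ref{drift}), the final potential always satisfies
\begin{align*}
\Psi&\le\ln N+\Gamma M\ln2+(n-M)\ln\omega+n\varepsilon\Lambda+\frac{n\Lambda}M+\frac{2nM\Lambda^2}\Gamma+\frac{2kn}B\Gamma\ln2\\
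&=\ln N+n\ln\omega+o(n).
\end{align*}

Now consider the charge of the target, assuming it was not discarded. At a query where it is not marked, it is charged $1$ if the response is a lie and $0$ otherwise. Isolated hypotheses receive no marks, so the target is marked at most $B+M$ times, and each of these queries charges it at most $1$.

In a round of Type~III the target also receives $\xi$, $-\xi$ or $0$. Which of these it receives is determined before $\xi$ is drawn. These terms therefore form a martingale with at most $n$ increments, each bounded by $1$. By Azuma's inequality their sum exceeds $n^{3/4}$ with probability at most $\exp(-\sqrt n/2)$.

Thus, with probability $1-o(1)$, we have $\ln w(h^*)\ge-\tau n\Lambda-o(n)$. If $N\le2^{Rn}$ with $R<E(\theta,\tau)$, this exceeds $\Psi$ for large $n$. By Lemma~\ref{potential}(b), the target is then the unique heaviest hypothesis.

To obtain (\ref{main}), take $\theta=\tau/(1-\tau)$ for $0<\tau\le\tau_\sigma$, take $\theta=\theta_\sigma$ for $\tau\ge\tau_\sigma$, and let $\theta\to0$ for $\tau=0$. Theorem~\ref{converse} gives the reverse inequality. \done

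\section{Deterministic Search}\label{det}

By (\ref{main}), coherence costs a randomized algorithm nothing in rate when $\tau\le\tau_\sigma$. A deterministic algorithm, such as GBS, must pay for it even at $\tau=0$.

\begin{theorem}\label{detthm}
For $0\le\tau<\sigma$,
$$D(\tau\|\sigma)\le\Cd(\tau)\le D(\tau\|p).$$
The second inequality is an equality if $c\ge k/(k+2)$ or if $\tau=0$. Moreover, $D(\tau\|\sigma)<C(\tau)$.
\end{theorem}

{\em Proof:} We begin with the converse. If $p=1/2$ it follows from Theorem~\ref{converse}, so let $p<1/2$ and $R>D(\tau\|p)$. Choose $p'\in(p,1/2)$ and $\tau'$ with $R>D':=D(\tau'\|p')$, where $0<\tau'<\tau$ if $\tau>0$, and $\tau'=0$ otherwise. Use Example~\ref{chains} with $N=\lfloor2^{Rn}\rfloor$ and $q=n^2$, and put each $l$ into each $S_i$ independently with probability $p'$. By Hoeffding's inequality, the size condition of the example fails with probability at most $N\exp(-\Omega(n^2))=o(1)$.

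Fix a sequence $l_1,\dots,l_n$, with repetitions allowed. Let $A_i$ be the event that at most $\tau n$ of its terms lie in $S_i$. Let $Q$ be the law of $S_i$ obtained by changing the inclusion probability of each distinct term to $\tau'$. By Markov's inequality $Q(A_i)\ge1-\tau'/\tau$ if $\tau>0$, while $Q(A_i)=1$ if $\tau=0$. Under $Q$, the variable $\log(dQ/d\P)$ has mean at most $nD'$ and variance $O(n)$. Chebyshev's inequality gives
$$\P(A_i)\ge2^{-nD'-n^{2/3}}\big(Q(A_i)-o(1)\big).$$
So $N\,\P(A_i)\ge2^{\Omega(n)}$. The events $A_i$ are independent, and fewer than two of them occur with probability at most $\exp(-2^{\Omega(n)})$. A union bound over the $q^n$ sequences yields a pair in $\F(k,c)$ with the following property: for any $n$ queries, two hypotheses are each $+1$ on at most $\tau n$ of them. If every response is $-1$, both are possible targets, and a deterministic algorithm is wrong for one.

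For achievability, fix $0<\theta<1$, assume $N\ge2$, and let $w(h)=\theta^{L(h)}$, where $L(h)$ now counts contradictions. Define
$$Z:=\min_{g\in\H,\ 0<z\le1}z^{-\sigma}\Big(zw(g)+\sum_{h\ne g}w(h)\Big).$$
Let $(g,z)$ attain the minimum, and let $\mu$ be the distribution proportional to the terms in parentheses. The derivative of the logarithm of the objective with respect to $\ln z$ is $\mu(g)-\sigma$. If $z<1$, then $\mu(g)=\sigma$. If $z=1$, every $(h,1)$ is a minimizer, so $\mu(h)\le\sigma$ for all $h$. Hence either two masses are at least $\sigma$, or all are at most $\sigma$.

In both cases some query has $f(x):=\mu\{h:h(x)=+1\}\in[\sigma,1-\sigma]$. In the first case, separate the two heavy hypotheses. In the second, suppose there is no such query. The mean of $f$ under a distribution attaining $c^*$ lies in $[p,1-p]$, so $f$ takes values on both sides of the interval. It then increases by more than $1-2\sigma\ge k\sigma$ between two $k$-neighbors, which is impossible.

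Asking such a query multiplies $Z$ by at most $1-\sigma+\sigma\theta$, as is seen by keeping $(g,z)$ fixed. Initially $Z\le N$, and at all times $w(h)\le Z$ for $h\ne g$. The final minimizer $g$ is therefore the target whenever $N(1-\sigma+\sigma\theta)^n<\theta^{\tau n}$. This achieves every rate below
\begin{equation}\label{detrate}
-\log(1-\sigma+\sigma\theta)-\tau\log(1/\theta).
\end{equation}
At $\theta=\frac{\tau(1-\sigma)}{\sigma(1-\tau)}$, or as $\theta\to0$ when $\tau=0$, this equals $D(\tau\|\sigma)$.

If $c\ge k/(k+2)$, then $\sigma=p$ and the two bounds agree. For $\tau=0$ and any $c'\in(c,1)$, Lemma~1 of \cite{nowak} states that every $\H'\subset\H$ with $|\H'|\ge k/c'$ has a query with $|\sum_{h\in\H'}h(x)|\le c'|\H'|$. So GBS needs at most $\lceil\log N/\log\frac2{1+c'}\rceil+k/c'$ queries. Letting $c'\to c$ gives $\Cd(0)=D(0\|p)$.

The last claim is clear for $\tau=0$. For $\tau>0$, take the value of $\theta$ chosen above. If $\theta\le\theta_\sigma$, then (\ref{detrate}) is less than $E(\theta,\tau)$, because $\sigma<1/2$. If $\theta>\theta_\sigma$, the inequality $1-\sigma+\sigma\theta\ge\theta^\sigma$ bounds it by $(\sigma-\tau)\log(1/\theta)<E(\theta_\sigma,\tau)$. In both cases Theorem~\ref{achieve} completes the proof. \done

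\section{Applications}

\subsection{Halfspaces}
Any finite set of halfspaces in $\mathbb R^d$, queried at points off their boundaries, is $1$-neighborly with $c^*=0$ \cite{nowak}. Here $\sigma=1/3$ and $\theta_\sigma=\varphi^{-3}$, where $\varphi$ is the golden ratio. Theorem~\ref{achieve} gives the rate $1-H_2(\tau)$ up to $\tau_\sigma\approx0.191$, and $(1-3\tau)\log\varphi$ from there to $1/3$, uniformly in $d$. Point queries thus attain, with vanishing error, the optimal zero-error rate for arbitrary yes/no questions about the target \cite{berlekamp,zigangirov}.

\subsection{Unbalanced Hypotheses}
Axis-aligned rectangles in the unit cube, with distinct boundary coordinates and volumes in $[\nu,1-\nu]$, form a pair in $\F(1,1-2\nu)$ \cite{nowak}. They can therefore be identified at a positive rate against any fraction of lies below $\min\{\nu,1/3\}$.

For the whole family $\F(1,1-2\nu)$ with $\nu\le1/3$, both capacities are now known. At $\nu=1/4$ and $\tau=0.1$ they are $C\approx0.53$ and $\Cd\approx0.10$. As $\tau\to\nu$ the first vanishes linearly and the second quadratically, so their ratio is unbounded.

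\section{Related Work}

Mussmann and Liang \cite{ml} weakened the neighborly condition for noiseless search, and obtained a bound of the same form as Nowak's. Naghshvar, Javidi and Chaudhuri \cite{njc} improved his expected query complexity under independent noise for several $1$-neighborly classes. Their general lower bound depends on $N$, the error probability and the channel, but not on the geometry. To our knowledge, the optimal rate under Nowak's conditions had not been determined for adversarial responses, nor had his coherence constant been shown to be optimal.

Search with lies is surveyed by Pelc \cite{pelc}. For arbitrary questions, the zero-error capacity is the case $\sigma=1/3$ of (\ref{main}), by the work of Berlekamp \cite{berlekamp} and Zigangirov \cite{zigangirov}. Spencer and Winkler \cite{sw} also obtained the threshold $1/3$. Case~1 of Theorem~\ref{converse} adapts Berlekamp's tangent-line argument from three candidates to $k+2$. Tangents to $1-H_2$ that vanish at the reciprocal of an integer appear as the rates of Schalkwijk's feedback codes \cite{schalkwijk}. Here they are limits imposed by the query space.

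Rivest et al.\ \cite{rivest} and Dagan et al.\ \cite{dagan} showed that comparison queries are nearly optimal for a fixed number of lies. Dereniowski et al.\ \cite{dereniowski} treat a constant fraction of lies in graph search. Their bound for edge queries in graphs of maximum degree $\Delta$ has the form (\ref{detrate}) with $\sigma=1/(\Delta+1)$. The achievability part of Theorem~\ref{detthm} is its analogue for neighborly pairs.

Several tools used here have earlier sources. The adversary that always answers $-1$ is standard in exact learning \cite{angluin}. The random sets in Theorem~\ref{detthm} are the usual example separating fractional from integral set cover, and Bshouty and Makhoul \cite{bm} use random classes in a related way. Divisible hypotheses appear in Horstein's scheme \cite{horstein} and in \cite{rivest}. Heavy candidates are given separate treatment in \cite{eks}. Randomizing between two adjacent queries is due to Burnashev and Zigangirov \cite{bz} and is used in \cite{nowak}. Lemma~\ref{potential}(d) is the standard stability property of entropic regularization in online learning \cite{shalev}.

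\section{Conclusions and Possible Extensions}

This paper found the exact worst-case rate of search under the neighborly and coherence conditions, for every fraction of lies. The two conditions limit the search by different mechanisms, yet they affect the rate only through $\lambda$. The noiseless constant of \cite{nowak} is optimal among deterministic algorithms exactly when the coherence term attains the maximum in $\lambda$.

The deterministic capacity remains open when $c<k/(k+2)$ and $0<\tau<\sigma$. There it lies between $D(\tau\|\sigma)$ and $\min\{D(\tau\|p),C(\tau)\}$. The first case to settle is $k=1$, $c=0$, where the question is whether every such pair attains the Berlekamp--Zigangirov curve with zero error.

\section{Appendix}

\subsection{Proof of Lemma~\ref{potential}}

(a) There are at most $2^M$ groups, each of weight at most $N$.

(b) If $h\ne g$, the point mass on the group of $h$ lies in $K_g$. So $\ln w(h)\le\Psi$.

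(c) Keep $g$ fixed, and take any distribution in the new set $K_g$. Merging the two parts of the split group gives a distribution in the old set $K_g$. Indeed, if $g$ was isolated its group is unaffected, and otherwise there was no constraint. Merging does not decrease the first sum in $\Phi$, and it decreases the entropy by at most $\ln2$.

(d) By Pinsker's inequality, entropy is $1$-strongly concave in the $\ell_1$ norm. Since $\mu$ maximizes $\Phi$ on the convex set $K_g$, every $\mu'\in K_g$ satisfies $\Phi(\mu')\le\Psi-\frac\Gamma2\|\mu'-\mu\|_1^2$. After the change, the objective at $\mu'$ is at most
$$\Psi+\sum_G\mu(G)\Delta(G)+b\|\mu'-\mu\|_1-\frac\Gamma2\|\mu'-\mu\|_1^2 .$$
The last two terms sum to at most $b^2/(2\Gamma)$.

(e) Suppose an isolated $h$ has mass greater than $\sigma$, so that $h\ne g$. If $g$ is isolated and has mass $\sigma$, we are done. Otherwise the constraint defining $K_g$ is absent or slack. Then $\mu$ is the unique maximizer of the strictly concave function $\Phi$ over all distributions. As $K_h$ is compact and excludes $\mu$, we get $\max_{K_h}\Phi<\Psi$, a contradiction. \done

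\subsection{Proof of Lemma~\ref{edge}}

Write $\psi_0=\psi(\Lambda)$. From (\ref{equiv}), (\ref{masses}) and $\sigma\le1/3$,
\begin{equation}\label{psi0}
\psi_0\ge\Lambda/6,\qquad\psi_0\ge a\Lambda/2 .
\end{equation}
By symmetry assume $m_U\ge m_V$. If $m_V=0$, then $a\ge1/2$. In that case take $\xi=0$ and make one query, with $I^+$ attached to $V$. A hit gives $Y=-a\Lambda$ and a miss gives $Y=-(1-a)\Lambda$. Both are at most $-\sigma\Lambda\le\ln\omega$.

Now let $m_V>0$ and $u=\ln(m_U/m_V)\ge0$. Let $u'=u-2\Lambda\xi-\Lambda(t_U-t_V)$ be the final log-ratio of the two terms in (\ref{S}). Their sum is $2\sqrt{m_Um_V}\,\theta^{t/2}\cosh(u'/2)$, while $1-a=2\sqrt{m_Um_V}\cosh(u/2)$. Therefore
\begin{equation}\label{excess}
Y-t\ln\omega=(1-a)\big(\psi(u')-\psi(u)\big)+a\Lambda(t/2-j)-t\psi_0 .
\end{equation}

{\em The rule.} Put
$$v=\min\Big\{\Lambda,\ \frac{4a\Lambda}{3(1-a)}\Big\},\qquad r=\max\{u,v\}.$$
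If $u\ge v$, take $\xi=0$. If $u<v$, draw $\xi$ so that $u-2\Lambda\xi$ takes the values $\pm v$ and has mean $u$. In both cases $\E\xi=0$, $|\xi|\le1$, and the log-ratio now has magnitude $r$. Attach $I^+$ first to the side whose term is now smaller, and alternate sides thereafter. If $a\le1/4$, stop after one query. If $a>1/4$, stop at the first hit, or after $M$ queries if there is none.

Since $\psi$ is even, we may orient the log-ratio so that it starts at $r$. An immediate hit takes it to $r+\Lambda$, and a miss takes it to $r-\Lambda$. A miss followed by a hit takes it to $r-2\Lambda$, and two misses return it to $r$. We claim that
\begin{align}
(1-a)\big(\psi(r+\Lambda)-\psi(u)\big)-a\Lambda/2&\le\psi_0,\label{i}\\
(1-a)\big(\psi(r-\Lambda)-\psi(u)\big)+a\Lambda/2&\le\psi_0&&\text{if }a\le1/4,\label{ii}\\
(1-a)\big(\psi(r-2\Lambda)-\psi(u)\big)&\le2\psi_0&&\text{if }a>1/4.\label{iii}
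\end{align}

These inequalities prove the lemma. For $a\le1/4$, (\ref{i}) and (\ref{ii}) say that (\ref{excess}) is nonpositive. For $a>1/4$, each initial pair of misses adds $a\Lambda-2\psi_0\le0$ to (\ref{excess}). A round that ends with a hit is therefore covered by (\ref{i}) if $t$ is odd, and by (\ref{iii}) if $t$ is even. If there is no hit, then $t=M$ and the final log-ratio is $r$ or $r-\Lambda$. Both lie within $\Lambda$ of $u$, so (\ref{psi0}) and the Lipschitz bound show that (\ref{excess}) is at most $\Lambda/2\le t\Lambda/M$.

{\em Proof of (\ref{i}).} If $u\ge v$, then $\xi=0$, and (\ref{i}) says that $Y\le\ln\omega$ after an immediate hit. This holds because Jensen's inequality gives $Y\le\ln(m_U+\theta(1-m_U))$, and $m_U\le1/2$. If $u<v$, use $\psi(v+\Lambda)\le\psi_0+v/2$ and $(1-a)v\le4a\Lambda/3$. The left side is then at most $(1-a)\psi_0+a\Lambda/6\le\psi_0$.

For the other two inequalities, note that $\psi(x-b)-\psi(x)$ is nonincreasing in $x$ when $b>0$, by convexity. Whether $r=u$ or $r=v$, it follows that
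\begin{equation}\label{reduce}
\psi(r-b)-\psi(u)\le\psi(b-v).
\end{equation}

{\em Proof of (\ref{iii}).} By (\ref{reduce}), the left side is at most $(1-a)\psi(2\Lambda-v)$. This is at most $\psi_0$ if $v=\Lambda$. Otherwise, using $a>1/4$ and (\ref{psi0}), it is at most
$$(1-a)\Big(\psi_0+\frac\Lambda2\Big)-\frac{2a\Lambda}3\ \le\ \frac34\psi_0+\frac{5\Lambda}{24}\ \le\ 2\psi_0 .$$

{\em Proof of (\ref{ii}).} Here $v=4a\Lambda/(3(1-a))$. By (\ref{reduce}), the left side is at most
$$(1-a)\,\psi\Big(\frac{(1-7a/3)\Lambda}{1-a}\Big)+\frac{a\Lambda}2 .$$
The first term is the perspective of a convex function, evaluated along a line, so the expression is convex in $a$. It equals $\psi_0$ at $a=0$. It therefore suffices to treat $a=1/4$, that is, to show
$$\chi(\Lambda):=\psi(\Lambda)-\tfrac34\psi(5\Lambda/9)-\Lambda/8\ \ge\ 0 .$$
Let $\Lambda_0=3\ln\varphi$, where $\varphi=(1+\sqrt5)/2$. Since $\varphi+\varphi^{-2}=2$, we have $\psi(\Lambda_0)=\Lambda_0/6$, and so (\ref{psi0}) implies $\Lambda\ge\Lambda_0$. The inequality $\chi(\Lambda_0)\ge0$ is equivalent to $\cosh(\frac56\ln\varphi)\le\varphi^{1/6}$. It holds because the left side is less than $1.082$ and the right side is greater than $1.083$. Finally, $\psi'$ is increasing and $\psi'(\Lambda_0)=1/(2\varphi)$. Hence, for $\Lambda\ge\Lambda_0$,
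$$\chi'(\Lambda)\ \ge\ \frac7{12}\psi'(\Lambda)-\frac18\ \ge\ \frac7{24\varphi}-\frac18\ >\ 0 .$$
This proves (\ref{ii}) and the lemma. \done

\end{document}
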